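# A Random Offset Is as Good as a Gap: Best-of-Both-Worlds Linear Contextual Bandits for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing best-of-both-worlds guarantees for $K$-armed linear contextual bandits are polylogarithmic only when the suboptimality gap is bounded below on the whole context space. On a connected context space, this forces one arm to be optimal everywhere. We remove the gap assumption across the entire range between the stochastic and adversarial regimes. Let the *drift* $\Gamma$ be the largest deviation of the cumulative losses, over any time interval, from those of a fixed linear model. The drift never exceeds the usual corruption level, and it can be constant when that level is linear in $T$. Suppose that the $K$ intercepts of the model are randomly perturbed at scale $\sigma$. Then, for every context distribution, one polynomial-time algorithm has expected regret
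$$\widetilde O\Big(\min\Big\{\sqrt{dKT},\ \frac{dK}{\sigma}+\sqrt{\frac{dK\,\Gamma}{\sigma}}\Big\}\Big).$$
The algorithm knows neither $\sigma$ nor $\Gamma$, and the adversary may see the perturbation. A lower bound shows that the rate is optimal in all five parameters, up to logarithms. No margin, diversity, eigenvalue or log-concavity condition is needed. The bound uses sampling access to the contexts, and without such access it grows by a factor $dK$.

## 1 INTRODUCTION

In a $K$-armed linear contextual bandit, the learner sees a context in $\mathbb R^d$, picks an arm, and suffers a loss that is linear in the context. With i.i.d. contexts, regret of order $\sqrt{dKT}$ is attainable even if an adversary changes the linear functions in every round (Neu and Olkhovskaya, 2020; Dai et al., 2023). A best-of-both-worlds (BoBW) algorithm keeps this guarantee and does much better when the functions do not change.

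Kuroki et al. (2024) initiated the study of BoBW algorithms for this model. Their stochastic regret is $R^{\rm sto}=\mathrm{polylog}(T)/\Delta_{\min}$, up to problem-dependent factors, where $\Delta_{\min}$ is the smallest gap over the context space. Under corruption level $C$, it becomes $R^{\rm sto}+\sqrt{CR^{\rm sto}}$.

The condition $\Delta_{\min}>0$ excludes the typical contextual problem. Under it, the regions where different arms are optimal are closed and disjoint. If the context space is connected, as it is for a log-concave distribution, a single arm must therefore be optimal at every context.

A margin condition is the standard substitute, but it does not restore these guarantees. Kato and Ito (2025) obtain regret of order $T^{1/3}$ for margin exponent one, and this cannot be improved even for uniform contexts on an interval (Proposition 3). Corruption adds a second difficulty. Without a gap, there are contexts at every time whose best arm the adversary can afford to change, so the problem never becomes stochastic.

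In this work, we show that a small random offset to each arm's loss does everything that a gap does, in all regimes at once.

**Table 1.** Regret bounds up to logarithms. Here $\lambda$ is the least eigenvalue of $\mathbb E[XX^\top]$, and $\Gamma\le C$. The second row shows only the dependence on $T$.

| reference | condition | stochastic, $R^{\rm sto}$ | extra term in between | adversarial |
|---|---|---|---|---|
| Kuroki et al. (2024), Thm. 2 | gap | $K(d+1/\lambda)/\Delta_{\min}$ | $\sqrt{CR^{\rm sto}}$ | $\sqrt{K(d+1/\lambda)T}$ |
| Kato and Ito (2025) | margin exponent $\alpha$, finite support | $T^{1/(2+\alpha)}$ | requires a gap | $\sqrt T$ |
| Corollary 1(i) | gap | $dK/\Delta_{\min}$ | $\sqrt{\Gamma R^{\rm sto}}$ | $\sqrt{dKT}$ |
| Corollary 1(ii), Theorem 2 (tight) | offsets of scale $\sigma$ | $dK/\sigma$ | $\sqrt{\Gamma R^{\rm sto}}$ | $\sqrt{dKT}$ |

**Contributions.** We define an *effective inverse gap* $H(\theta)$ of a linear model $\theta$. It is $\widetilde O(dK/\Delta_{\min})$, and its mean under offsets of scale $\sigma$ is $\widetilde O(dK/\sigma)$ for every context distribution (Proposition 1).

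Our main result is an algorithm with regret $\widetilde O(dK+H+\sqrt{H\Gamma})$ for all reference models $\theta$ simultaneously, and $\widetilde O(\sqrt{dKT})$ in all cases (Theorem 1). Together with Theorem 2, this determines the minimax smoothed regret at every drift level. It also shows that, for almost every $\theta$, all loss sequences admit regret $\mathrm{polylog}(T)\sqrt{1+\Gamma}$.

**Techniques.** The algorithm chooses between the two worlds context by context. It simulates an optimistic learner on stored contexts and replays the resulting policies. Only those contexts whose best arms are tied at the scale of the suspected drift go to an adversarial algorithm. A held-out test doubles the suspected drift when necessary. Three ideas carry the analysis.

1. Exploration near a decision boundary is charged to the increase of a log-determinant across that boundary. The potential lets contexts be discarded at a price, so it tolerates data that the learner failed to collect.
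2. Ties are divided among adversarial algorithms on nested sets of arms, which saves a factor $\sqrt K$.
3. A permutation argument gives confidence intervals for the average of changing loss vectors, with no extra factor of $d$.

**Related work.** Testing for stochasticity, and paying for late detection with earlier negative regret, go back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Lee et al. (2021) extend this approach to linear bandits with a fixed action set; see also Dann et al. (2023) and Zhao and Tan (2026). The $\sqrt C$ dependence is due to Zimmert and Seldin (2021), and our lower bound adapts Ito (2021). Seldin and Slivkins (2014) use a cumulative gap condition that is related to our drift.

We borrow epoch-wise re-estimation from Gupta et al. (2019), and planning on unlabeled contexts from Zanette et al. (2021) and Ruan et al. (2021). Liu et al. (2023) and van Erven et al. (2025) treat the purely adversarial problem without a simulator.

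For purely stochastic losses, polylogarithmic regret is known under margin and diversity conditions (Goldenshluger and Zeevi, 2013; Hamidi and Bayati, 2020). Kannan et al. (2018) and Raghavan et al. (2020) perturb every context, whereas we perturb $K$ numbers once. Averaging inverse gaps over a prior appears, for fixed action sets, in Lai (1987) and Atsidakou et al. (2023). The averaging step in Proposition 1 is in the spirit of Beier and Vöcking (2006). Our potential is the convolution of a submodular function with a modular one (Edmonds, 1970).

## 2 PROBLEM STATEMENT

There are $K\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes loss vectors $\theta_{t,a}\in\mathbb R^d$. In round $t$, the learner observes $X_t\sim\mathcal D$, picks $A_t\in[K]$, and observes $\ell_t(X_t,A_t)$.

**Assumptions.** The support $\mathcal X$ of $\mathcal D$ and all $\theta_{t,a}$ lie in the Euclidean unit ball. The loss $\ell_t(X_t,a)$ lies in $[-1,1]$ and has mean $\langle X_t,\theta_{t,a}\rangle$ given $X_t$. The pairs $(X_t,\ell_t(X_t,\cdot))$ are independent across rounds. With $\pi^*(x)\in\arg\min_a\sum_t\langle x,\theta_{t,a}\rangle$, the regret is
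$$R_T=\mathbb E\sum_{t=1}^T\langle X_t,\theta_{t,A_t}-\theta_{t,\pi^*(X_t)}\rangle .$$

**Drift.** A *reference model* is a tuple $\theta=(\theta_1,\dots,\theta_K)$ of vectors in the unit ball. The drift of the loss sequence around it is
$$\Gamma(\theta)=\sup_{x\in\mathcal X}\ \max_{a}\ \max_{1\le s\le t\le T}\Big|\sum_{u=s}^t\langle x,\theta_{u,a}-\theta_a\rangle\Big| .$$
The stochastic regime is $\Gamma=0$, and the adversarial regime places no restriction on $\Gamma$. The corruption level $C=\sum_t\max_a\|\theta_{t,a}-\theta_a\|_2$ is at least $\Gamma$ and can be far larger. For example, a sequence of period $p$ has $\Gamma\le2p$ around its mean, while typically $C=\Theta(T)$.

**Smoothed models.** Suppose that the first coordinate of every context equals $1/2$, which can be arranged by the map $x\mapsto(1,x)/2$. Then $\xi_a=\theta_{a,1}/2$ is the intercept of arm $a$. A random reference model is *$\sigma$-smooth* if each $\xi_a$, given all other entries of $\theta$, has density at most $1/\sigma$. This implies $\sigma\le1$.

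The distribution $\mathcal D$ is fixed before $\theta$ is drawn. The loss sequence may be chosen afterwards. The constant coordinate is needed only for statements about smoothing.

**Additional notation.** We write $\mu_a(x)=\langle x,\theta_a\rangle$ and define the signed gap
$$g_a(x)=\mu_a(x)-\min_{c\ne a}\mu_c(x).$$
Thus $\Delta_{\min}=\inf_{x,a}|g_a(x)|$. The symbol $\mathbb E_x$ denotes integration over a fresh $x\sim\mathcal D$, with everything else fixed. We set $\iota=\lceil20\ln(2dKT)\rceil$, and $\widetilde O$ hides powers of $\iota$.

## 3 AN EFFECTIVE INVERSE GAP

For a measurable set $A\subseteq\mathcal X$ and a price $z>0$, let
$$\Phi_z(A)=\inf_{0\le h\le\mathbf 1_A}\Big\{\ln\det\big(I+T\,\mathbb E_x[h(x)xx^\top]\big)+z\,\mathbb E_x[\mathbf 1_A(x)-h(x)]\Big\}.$$
This measures the information in $A$ when contexts may be discarded at price $z$ per unit of mass. Restricting $h$ to a subset lowers both terms, so $\Phi_z$ is monotone. Hence
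$$\Phi(A)=d\ln\big(1+T\mathcal D(A)\big)+\sum_{z\in\{1,2,4,\dots\},\ z\le T}\Phi_z(A)$$
is monotone, with values in $[0,\Phi_{\max}]$ for some $\Phi_{\max}=O(d\ln^2T)$. The **effective inverse gap** is
$$H(\theta)=\sup_{\delta\ge1/T}\ \frac1\delta\sum_{a=1}^K\Big[\Phi(\{g_a\le\delta\})-\Phi(\{g_a<-\delta\})\Big].\tag{1}$$
Each bracket measures what the near-ties of arm $a$ add to the contexts where $a$ is clearly best. For an ordinary multi-armed bandit with a unique best arm and gaps at least $1/T$, $H$ equals the sum of the inverse gaps up to logarithms.

**Proposition 1.** *For every $\mathcal D$, we have $H(\theta)\le K\Phi_{\max}/\Delta_{\min}$. If $\theta$ is $\sigma$-smooth, then $\mathbb E H(\theta)=O(dK\ln^3T/\sigma)$.*

*Proof.* The brackets vanish for $\delta<\Delta_{\min}$, which gives the first claim.

For the second, condition on all entries of $\theta$ except $\xi_a$. Then $g_a(x)=\xi_a-u(x)$ for a fixed function $u$. The function $\varphi(v)=\Phi(\{u\ge v\})$ is nonincreasing, and the $a$-th bracket is at most $\varphi(\xi_a-\delta)-\varphi(\xi_a+2\delta)$. This difference has Lebesgue integral at most $3\delta\Phi_{\max}$, so its mean is at most $3\delta\Phi_{\max}/\sigma$.

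The brackets are nondecreasing in $\delta$ and constant for $\delta\ge2$. The supremum in (1) is therefore at most twice the sum of its terms at $O(\ln T)$ dyadic values of $\delta$. ∎

## 4 DRIFT-DEPENDENT BOUNDS

**Base algorithm.** We use an adversarial algorithm $\mathcal B$ as a black box. We say that it has *coefficient* $\Lambda\ge\sqrt d$ if its regret after any number $t\le T$ of rounds is at most $\Lambda\sqrt{kt}$, on every instance of Section 2 with $k\le K$ arms.

**Proposition 2.** *There are polynomial-time base algorithms with $\Lambda=\widetilde O(\sqrt d)$ given sampling access to the context distribution, and with $\Lambda=\widetilde O(d^{3/2}K)$ without it.*

These rates are due to Dai et al. (2023) and van Erven et al. (2025). Appendix D gives the details.

**Planning.** Time is divided into phases, and phases into epochs. Each phase has a drift guess $G$. An epoch of nominal length $n$ uses $N=n/16$ and $\gamma=G/n$. It inherits loss estimates $\hat\mu(x,a)$ and widths $W^-(x,a)$, and receives unlabeled planning contexts $Z_1,\dots,Z_N$.

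Let $\beta=2^{15}\sqrt\iota$ and $V_{1,a}=\iota I$. For steps $s=1,2,\dots$, define
$$
\begin{aligned}
&w_s(x,a)=\beta\|x\|_{V_{s,a}^{-1}},\qquad r_s(x,a)=\max\{w_s(x,a),\,W^-(x,a)/16,\,\gamma\},\\
&b_s(x)\in\arg\min_a\{\hat\mu(x,a)-r_s(x,a)\},\qquad \rho_s(x)=r_s(x,b_s(x)),\\
&S_s(x)=\{a:\hat\mu(x,a)\le\hat\mu(x,b_s(x))+\rho_s(x)\}.
\end{aligned}\tag{2}
$$
We call $b_s(x)$ the leader and $S_s(x)$ the candidate set. At step $s$, a context $x$ is

- *clear* if $|S_s(x)|=1$;
- *open* if $|S_s(x)|\ge2$ and $\rho_s(x)>\gamma$;
- *tied* if $|S_s(x)|\ge2$ and $\rho_s(x)=\gamma$.

Let $U_{s,a}$ be the set of contexts that are not tied at step $s$ and have leader $a$. For $s\le N$, the update is
$$V_{s+1,a}=V_{s,a}+Z_sZ_s^\top\mathbf 1\{Z_s\in U_{s,a}\}.$$
We write $r=r_{N+1}$. Note that $r\le r_s$ and $w_s\le2^{15}$.

**Routing.** Let $\hat q_a$ count the steps $s\le N$ at which $Z_s$ is tied and $a\in S_s(Z_s)$. Rank the arms by decreasing $\hat q_a$. For $i=1,\dots,\lceil\log_2K\rceil$, let $\mathcal K_i$ consist of the first $\min\{2^i,K\}$ arms.

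> **Algorithm 1 (Plan, Route, Test).** Let $n_0=16\iota$. Run phases with $G=200n_0,\,400n_0,\,800n_0,\dots$
>
> Begin each phase with a warm-up of $n_0$ arbitrary actions, whose contexts form a new *reservoir*. Set $\hat\mu\equiv0$ and $W^-\equiv0$. Then run epochs with $n=2n_0,4n_0,\dots$ as follows.
>
> 1. Take the first $2N$ contexts of the reservoir, padding with zeros if necessary, and empty it. Use $N$ of them for planning and keep the others as *test contexts*.
> 2. Compute the plan and the sets $\mathcal K_i$. Start a fresh copy $\mathcal B_i$ of $\mathcal B$ on each $\mathcal K_i$. Give each arm an empty data set.
> 3. For $m=1,\dots,n$:
>    - Observe $X_t$ and draw $s$ uniformly from $[N]$. If $X_t$ is not tied at step $s$, play $b_s(X_t)$. Otherwise, let $\mathcal B_i$ play and see the loss, where $i$ is the least index with $S_s(X_t)\subseteq\mathcal K_i$.
>    - Toss a fair coin. On heads, put $X_t$ in the reservoir. On tails, if $X_t$ was not tied, add it and its loss to the data set of arm $A_t$.
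>    - Let $\hat\mu_m(\cdot,a)$ be the ridge regression fit, with parameter $\iota$, to the data set of arm $a$. End the phase unless every test context $x$ satisfies
> $$m\,|\hat\mu_m(x,a)-\hat\mu(x,a)|\le0.03\,n\,r(x,a)\quad\text{for all }a.\tag{3}$$
> 4. If all $n$ tests are passed, the epoch is *completed*. Set $\hat\mu\leftarrow\hat\mu_n$ and $W^-\leftarrow w_{N+1}$.

The running time is polynomial in $d,K,T$. Only $\mathcal B$ may need a simulator. In that case, samples for $\mathcal B_i$ are produced by rejection. The acceptance probability equals the probability of calling $\mathcal B_i$, so the expected time remains polynomial.

**Theoretical results.**

**Theorem 1.** *Let $\mathcal B$ have coefficient $\Lambda$. For every $\mathcal D$, every loss sequence and every reference model $\theta$, Algorithm 1 satisfies*
$$R_T=\frac{\Lambda}{\sqrt d}\cdot\widetilde O\Big(\min\Big\{\sqrt{dKT},\ \ dK+H(\theta)+\sqrt{H(\theta)\,\Gamma(\theta)}\Big\}\Big).$$

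**Corollary 1.** *With sampling access to $\mathcal D$, Algorithm 1 always has regret $\widetilde O(\sqrt{dKT})$. Moreover:*

*(i) $R_T=\widetilde O\big(dK/\Delta_{\min}+\sqrt{dK\Gamma/\Delta_{\min}}\big)$.*

*(ii) If $\theta$ is $\sigma$-smooth, then $\mathbb ER_T=\widetilde O\big(dK/\sigma+\sqrt{dK\,\mathbb E\Gamma/\sigma}\big)$.*

*(iii) Suppose that the contexts have the constant coordinate. For Lebesgue-almost every $\theta$, there is a constant $c(\theta,\mathcal D)$ such that $R_T\le c(\theta,\mathcal D)\,\mathrm{polylog}(T)\sqrt{1+\Gamma(\theta)}$ for all $T=2^k$ and all loss sequences.*

*Without sampling access, the same bounds hold with an extra factor $dK$.*

*Proof.* Combine Theorem 1 with Propositions 1 and 2, using the Cauchy–Schwarz inequality for (ii). For (iii), fix the slopes and draw the intercepts uniformly from their admissible intervals. Writing $H_T$ for (1) at horizon $T$, Proposition 1 gives $\sum_k\mathbb EH_{2^k}/k^5<\infty$. Hence $H_{2^k}=O(k^5)$ almost surely. ∎

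**Theorem 2.** *Let $d,K\ge2$, $\sigma\le1/(4\sqrt d)$, $T\ge dK/\sigma^2$ and $\Gamma_0\ge0$. There are a distribution $\mathcal D$, a $\sigma$-smooth $\theta$ and a loss sequence with $\Gamma(\theta)\le\Gamma_0$ on which every algorithm, even one that knows $\mathcal D,\sigma,\Gamma_0$, has*
$$\mathbb ER_T=\Omega\Big(\min\Big\{\sqrt{dKT},\ \frac{dK}\sigma+\sqrt{\frac{dK\Gamma_0}\sigma}\Big\}\Big).$$

Theorem 2 is proved in Appendix A.

**Regret analysis.** We may assume $T\ge dK$, since otherwise Theorem 1 follows from $R_T\le2T$.

Fix an epoch. Let $M_m(x,a)$ be the sum of $\langle x,\theta_{t,a}\rangle$ over its first $m$ rounds. Let $\mu^-(x,a)$ be the average of $\langle x,\theta_{t,a}\rangle$ over the preceding epoch or warm-up, which has length $n/2$. Call $x$ *regular* if, for all $a$ and all $m$ reached in the epoch,
$$|\hat\mu(x,a)-\mu^-(x,a)|\le0.01\,r(x,a),\qquad|m\hat\mu_m(x,a)-M_m(x,a)|\le0.01\,n\,r(x,a).\tag{4}$$

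Given the plan, let $q_a$ be the probability that a round is tied with $a$ as a candidate. Let $p_i$ be the probability that a round goes to $\mathcal B_i$. Finally, define
$$\Sigma_{s,a}=\mathbb E_x[xx^\top\mathbf 1_{U_{s,a}}(x)],\qquad\bar V_{s,a}=I+\sum_{u\le s}\Sigma_{u,a},$$
$$y_s(x)=\rho_s(x)\mathbf 1\{x\text{ is open at step }s\},\qquad Y=\sum_{s\le N}\mathbb E_x\,y_s(x).$$
The following four lemmas are proved in Appendix C.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which every epoch has these properties.*

*(a) $\bar V_{s,a}\preceq3V_{s,a}$, $\ \hat q_a\le2Nq_a+\iota$ and $Nq_a\le2\hat q_a+2\iota$, for all $s\le N$ and all $a$.*

*(b) All test contexts are regular, and the irregular contexts have mass at most $T^{-2}$.*

*(c) If the $m$-th test is passed, the contexts that violate (3) at $m$ have mass at most $\iota/N$.*

**Lemma 2 (Regret decomposition).**
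$$R_T=O\Big(\iota+\Lambda+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{epochs}}\Big(\iota+Y+\Lambda\sum_i\sqrt{2^inp_i}\Big)\Big]\Big).$$

**Lemma 3 (Open contexts).** *On $\mathcal E$, every epoch has $Y=\widetilde O\big(\min\{\sqrt{dKT},\ 1+H+\sqrt{H(G+\Gamma)}\}\big)$.*

**Lemma 4 (Tied contexts).** *On $\mathcal E$, every epoch has $2^inp_i=O\big(H(G+\Gamma)/d+K^2\iota\big)$ for all $i$.*

*Proof of Theorem 1.* The definition of the drift gives $|M_m-m\mu^-|\le\Gamma+2m\Gamma/n\le3\Gamma$. A regular context therefore satisfies $m|\hat\mu_m-\hat\mu|\le0.02\,nr+3\Gamma$. Since $nr\ge G$, no test fails on $\mathcal E$ once $G\ge300\Gamma$.

Thus $G=O(\iota+\Gamma)$ throughout. As $\Gamma\le2T$, there are $O(\iota)$ phases, each with $O(\iota)$ epochs. Substituting Lemmas 3 and 4 into Lemma 2 gives the second bound in the minimum. For the first, use $\sum_i\sqrt{2^inp_i}=O(\sqrt{KT})$ in place of Lemma 4. ∎

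## 5 CONCLUSIONS

For every context distribution, random intercepts of scale $\sigma$ give the same worst-case guarantees as a uniform gap $\sigma$. The cost of leaving the stochastic regime grows as the square root of the drift, and one efficient algorithm attains the optimal rate throughout.

Several questions remain. Our constants and logarithmic factors are large, and the adversary is oblivious. We do not recover the first- and second-order bounds of Kuroki et al. (2024). The extra factor $dK$ without a simulator comes entirely from the base algorithm, so any improvement there transfers through Theorem 1.

## A LOWER BOUNDS

Both constructions use losses in $\{-1,1\}$ with means in $[-1/2,1/2]$. Two such laws whose means differ by $v$ have KL divergence at most $4v^2/3$.

**Proof of Theorem 2.** We combine the arguments of Auer et al. (2002) and Ito (2021). Let $\mathcal D$ be uniform on $x_i=(e_1+e_i)/2$ for $i=2,\dots,d$. Independently, draw each $\xi_a$ uniformly from $[0,\sigma]$ and each $a_i$ uniformly from $[K]$. Define $\theta$ by
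$$\mu_a(x_i)=\xi_a-2\sigma\mathbf 1\{a=a_i\}.$$
This model is $\sigma$-smooth and has $\|\theta_a\|^2\le16\sigma^2d\le1$. Arm $a_i$ is optimal at $x_i$ by at least $\sigma$.

Let
$$n_1=\Big\lfloor\frac{dK}{100\sigma^2}\Big\rfloor\ge1,\qquad n=\min\Big\{T,\max\Big\{n_1,\Big\lfloor\frac{\Gamma_0}{2\sigma}\Big\rfloor\Big\}\Big\},\qquad c=\sqrt{n_1/n}\le1.$$
Use the loss vectors $c\theta_a$ in the first $n$ rounds and $\theta_a$ afterwards. The drift is zero if $n=n_1$, and at most $2\sigma n\le\Gamma_0$ otherwise. Also, $\pi^*(x_i)=a_i$.

Fix $i$ and $t\le n$, and condition on $\xi$ and on all $a_j$ with $j\neq i$. Compare with the instance in which no arm is favored at $x_i$. There, the expected numbers of plays of the $K$ arms at $x_i$ in the first $n$ rounds sum to $n/(d-1)$. By the chain rule and the inequalities of Pinsker and Jensen,
$$\Pr(A_t=a_i\mid X_t=x_i)\le\frac1K+\sqrt{\frac{3c^2\sigma^2n}{(d-1)K}}\le\frac34 .$$
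No round has negative expected regret. Hence $\mathbb ER_T\ge c\sigma n/4=\Omega(\sqrt{dKn})$, which is the claim. ∎

The next result shows that a margin condition cannot replace smoothing.

**Proposition 3.** *Let $K=2$ and $X=(1/2,u)$, with $u$ uniform on $[0,1/2]$. Every algorithm has regret $\Omega(T^{1/3})$ on some stochastic instance satisfying $\mathcal D(|g_1|\le h)\le8h$ for all $h>0$.*

*Proof.* Let $\varepsilon=T^{-1/3}/8$, $\mu_1=0$ and $\mu_2=u/2+v$, where $v\in\{\varepsilon,-3\varepsilon\}$. Both instances satisfy the margin condition.

When $v=\varepsilon$, every play of arm 2 costs at least $\varepsilon$. So either the regret on this instance exceeds $1/(50\varepsilon)$, or the two laws of the history have KL divergence, and hence total variation distance, at most $1/2$.

The event $\{u\le4\varepsilon\}$ has mass $8\varepsilon$. On it, the instances have different optimal arms, each with gap at least $\varepsilon$. In the second case, the two regrets therefore sum to at least $4\varepsilon^2T$. ∎

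## B USEFUL LEMMAS

**Lemma 5.** *Let $0\preceq P_s\preceq I$ be adapted $d\times d$ matrices with conditional means $\bar P_s$. For fixed $m$, with probability at least $1-2de^{-\iota}$,*
$$\sum_{s\le m}P_s\preceq2\sum_{s\le m}\bar P_s+\iota I,\qquad\sum_{s\le m}\bar P_s\preceq2\sum_{s\le m}P_s+2\iota I.$$

*Proof.* For bounded adapted symmetric matrices $Q_s$, the process $\operatorname{tr}\exp\sum_s(Q_s-\ln\mathbb E_{s-1}e^{Q_s})$ is a supermartingale started at $d$ (Tropp, 2011). Take $Q_s=\pm P_s$. Use $\ln\mathbb E_{s-1}e^{\pm P_s}\preceq(e^{\pm1}-1)\bar P_s$ and Markov's inequality. ∎

**Lemma 6 (Regression with changing parameters).** *Let $\vartheta_1,\dots,\vartheta_m$ be fixed vectors in the unit ball, with average $\bar\vartheta$. Let $(X_j,I_j)$ be i.i.d., with $\|X_j\|\le1$ and $I_j\in\{0,1\}$. Given these, let $\ell_j\in[-1,1]$ be independent with means $\langle X_j,\vartheta_j\rangle$. Put $A=\iota I+\sum_jI_jX_jX_j^\top$. For fixed $x$, with probability at least $1-4e^{-\iota}$,*
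$$\Big|x^\top A^{-1}\sum_jI_jX_j\ell_j-\langle x,\bar\vartheta\rangle\Big|\le6\sqrt\iota\,\|x\|_{A^{-1}}.$$

*Proof.* Let $c_j=I_jx^\top A^{-1}X_j$, so that $\|c\|_2\le\|x\|_{A^{-1}}$. The error equals
$$\sum_jc_j(\ell_j-\langle X_j,\vartheta_j\rangle)+\sum_jc_j\langle X_j,\vartheta_j-\bar\vartheta\rangle-\iota\,x^\top A^{-1}\bar\vartheta .$$
The last term has size at most $\sqrt\iota\|x\|_{A^{-1}}$. By Hoeffding's inequality, the first has size at most $\sqrt{2\iota}\|c\|_2$, except with probability $2e^{-\iota}$.

By exchangeability, the joint law of $A$ and the middle term is unchanged if $\vartheta_j$ is replaced by $\vartheta_{\pi(j)}$, for an independent uniform permutation $\pi$. Condition on all $(X_j,I_j)$. The permuted sum then has mean zero.

Reveal the values $\pi(j)$ in order of decreasing $|c_j|$. Two possible values of $\pi(j)$ can be coupled by a transposition, which changes only term $j$ and one later term. The corresponding martingale increment therefore has range at most $4|c_j|$. Azuma's inequality bounds the size of the sum by $\sqrt{8\iota}\|c\|_2$, except with probability $2e^{-\iota}$. ∎

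**Lemma 7 (Potential bound with missing data).** *Let $F,B\subseteq\mathcal X$ be disjoint, $m\le T$ and $\kappa>0$. For sets $U_s$, put $\bar V_s=I+\sum_{u\le s}\mathbb E_x[xx^\top\mathbf 1_{U_u}]$. Suppose that $E_s\subseteq U_s\cap B$ and that $\|x\|^2_{\bar V_s^{-1}}\ge\kappa$ on $E_s$. Then*
$$\sum_{s=m+1}^{2m}\mathcal D(E_s)\le\frac{\Phi_{m\kappa}(F\cup B)-\Phi_{m\kappa}(F)}\kappa+\sum_{s=1}^m\mathcal D(F\setminus U_s).$$

*Proof.* Write $A(h)=I+T\,\mathbb E_x[hxx^\top]$ and $f(h)=\ln\det A(h)$. Fix any $0\le h\le\mathbf 1_{F\cup B}$. Define
$$\nu=\frac1m\sum_{s\le m}\mathbf 1_{U_s},\qquad h_m=h\nu\mathbf 1_F,\qquad h_s=h_{s-1}+\frac{h\mathbf 1_{E_s}}m\quad(m<s\le2m).$$
Then $h_{2m}\le h$ and $A(h_s)\preceq(T/m)\bar V_s$. By concavity of $\ln\det$,
$$f(h_s)-f(h_{s-1})\ge\operatorname{tr}\big[A(h_s)^{-1}(A(h_s)-A(h_{s-1}))\big]\ge\kappa\,\mathbb E_x[h\mathbf 1_{E_s}].$$
Since $E_s\subseteq B$, we also have $m\,\mathbb E_x[(1-h)\mathbf 1_B]\ge\sum_{s=m+1}^{2m}\mathbb E_x[(1-h)\mathbf 1_{E_s}]$. Together these give
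$$f(h)+m\kappa\,\mathbb E_x[\mathbf 1_{F\cup B}-h]\ge f(h_m)+m\kappa\,\mathbb E_x[(1-h)\mathbf 1_F]+\kappa\sum_{s=m+1}^{2m}\mathcal D(E_s).$$
On the other hand, $h_m$ is feasible for $F$, and $1-h\nu\le(1-h)+(1-\nu)$. Hence
$$\Phi_{m\kappa}(F)\le f(h_m)+m\kappa\,\mathbb E_x[(1-h)\mathbf 1_F]+\kappa\sum_{s\le m}\mathcal D(F\setminus U_s).$$
Subtract the last two displays and take the infimum over $h$. ∎

## C APPENDIX FOR DRIFT-DEPENDENT BOUNDS

When $x$ and $s$ are fixed, we write $b,\rho,S$ for $b_s(x),\rho_s(x),S_s(x)$ and drop $x$ elsewhere. Let $\hat g(a)=\hat\mu(a)-\hat\mu(b)$, so that $S=\{a:\hat g(a)\le\rho\}$. The choice of the leader gives
$$r_s(a)\le\hat g(a)+\rho,\qquad\text{and hence}\qquad\hat g(a)\ge-\rho,\quad r_s(a)+\rho\le3\max\{\rho,\hat g(a)\}.\tag{5}$$
In probability calculations, we let each epoch continue fictitiously for all $n$ rounds, with zero loss vectors after round $T$. Note that $n\le2T$.

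### C.1 Proof of Lemma 1

The reservoir contains fewer than $2N$ contexts with probability at most $e^{-n/32}\le e^{-\iota}$.

Before it is drawn from the reservoir, a context affects only the action in its own round and the copies of $\mathcal B$, which are later discarded. The reservoir contexts are thus i.i.d. from $\mathcal D$, independently of all earlier plans, test contexts, coins and regression data. Those data determine the start time of the epoch and $G,n,\hat\mu,W^-$.

Part (a) now follows from Lemma 5, applied to $Z_sZ_s^\top\mathbf 1\{Z_s\in U_{s,a}\}$ and to the indicators counted by $\hat q_a$. For the matrix claim, we also use $I+\Sigma_{s,a}\preceq2I\preceq V_{s,a}$.

For (b), condition on the plan. The contexts, steps and coins of the epoch are then i.i.d. Let $\bar\Sigma=N^{-1}\sum_{s\le N}\Sigma_{s,a}$, and let $A$ be the regularized design matrix of arm $a$ after $m$ rounds. Each round adds $\bar\Sigma/2$ to $A$ in expectation, so Lemma 5 gives $\iota I+m\bar\Sigma\preceq5A$. Applied to the plan, it gives $V_{N+1,a}\preceq2(\iota I+N\bar\Sigma)$. Therefore $V_{N+1,a}\preceq(10n/m)A$. By Lemma 6, for fixed $x$,
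$$|m\hat\mu_m(x,a)-M_m(x,a)|\le6\sqrt{10\,\iota\,mn}\,\|x\|_{V_{N+1,a}^{-1}}\le\frac{n\,w_{N+1}(x,a)}{1600}.$$

This implies the second inequality in (4). Applied at the end of the preceding epoch, it gives $|\hat\mu-\mu^-|\le W^-/1600\le0.01\,r$, which is the first. After a warm-up, the first inequality holds because $\gamma\ge100$.

The test contexts are independent of the plans and regression data of both epochs, so these bounds apply to them. Fubini's theorem and Markov's inequality bound the mass of the irregular set.

For (c), the set of contexts violating (3) at $m$ is independent of the test contexts. If its mass exceeds $\iota/N$, all $N$ of them miss it with probability at most $e^{-\iota}$.

A union bound gives total failure probability $O(dKT^4e^{-\iota})$, which is below $T^{-2}$ by the choice of $\iota$. ∎

### C.2 Proof of Lemma 2

Fix an epoch, and condition on everything before its first round. Let $\tau\le n$ be its actual length, and let $\chi\in\{0,1\}$ indicate that it is completed.

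*Step 1: replacing the base algorithms.* Define two rules on pairs $(x,s)$. Both equal $b_s(x)$ when $x$ is not tied at step $s$. When it is tied, let
$$\pi^1(x,s)\in\arg\min_{a\in S_s(x)}M_n(x,a),\qquad\pi^0(x,s)=\begin{cases}\pi^*(x)&\text{if }\pi^*(x)\in S_s(x),\\b_s(x)&\text{otherwise.}\end{cases}$$

Condition further on which rounds go to which $\mathcal B_i$, and on all data of the untied rounds. This fixes $\tau$ and $\chi$. Each $\mathcal B_i$ then faces an oblivious instance of fixed length with i.i.d. contexts. On that instance, $\pi^\chi$ is a fixed randomized policy with values in $\mathcal K_i$. By Jensen's inequality, replacing the algorithm's actions with those of $\pi^\chi$ costs at most $\Lambda\sum_i\sqrt{2^inp_i}$ in expectation.

*Step 2: passing to averages.* Split the regret of $\pi^\chi$ into two parts: the regret of $\pi^0$ up to $\tau$, and $\chi$ times the loss difference between $\pi^1$ and $\pi^0$ over all $n$ rounds.

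Optional stopping applies to the first part. The difference in the second is a sum of independent terms that are bounded by $2$ and vanish on untied rounds. Its mean absolute deviation is at most $2\sqrt{n\sum_ip_i}$. Up to $O(\Lambda\sum_i\sqrt{2^inp_i})$, the expected regret of the epoch is therefore at most the expectation of
$$\frac1N\sum_{s\le N}\mathbb E_x\big[M_\tau(x,\pi^\chi(x,s))-M_\tau(x,\pi^*(x))\big].\tag{6}$$
The complement of $\mathcal E$ contributes $O(\Lambda)$ to these terms, summed over all epochs. It remains to bound (6) on $\mathcal E$.

*Step 3: pointwise bounds.* Suppose that $x$ is regular and satisfies (3) at $m$. Then $|M_m(a)-m\hat\mu(a)|\le0.04\,nr_s(a)$ for all $a$ and $s$. By (5),
$$M_m(b)-M_m(a)\le\begin{cases}2n\rho&\text{if }a\in S,\\(0.12\,n-m)\,\hat g(a)&\text{if }a\notin S.\end{cases}\tag{7}$$
If the $m$-th test is passed, the other contexts have mass at most $\iota/N+T^{-2}$. They add $O(\iota)$ to each bound below.

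Let $Q(x)=M_n(x,\pi^*(x))-\min_aM_n(x,a)\ge0$. Let $Q^-$ be the same quantity for the preceding epoch or warm-up.

If $\chi=1$, use (7) with $m=n$. It shows that every minimizer of $M_n$ lies in $S$. So $M_n(\pi^1)-\min_aM_n(a)$ is zero if $x$ is clear or tied, and at most $2n\rho$ if $x$ is open. Hence (6) is at most $32Y-\mathbb E_xQ+O(\iota)$.

If $\chi=0$, use $m=\tau-1$ and pay $2$ for the last round. A nonzero term in (6) requires $\pi^0=b\ne\pi^*$. There are two cases.

- If $\pi^*\in S$, then $x$ is open, and (7) gives the bound $2ny_s(x)$.
- If $\pi^*\notin S$, then (4) and (5) give $\mu^-(\pi^*)-\mu^-(b)\ge0.97\,\hat g(\pi^*)$. So (7) gives the bound $0.12\,n\hat g(\pi^*)\le\frac n2(\mu^-(\pi^*)-\mu^-(b))\le Q^-(x)$.

Hence (6) is at most $32Y+\mathbb E_xQ^-+O(\iota)$.

Only the last epoch of a phase can have $\chi=0$. Its term $\mathbb E_xQ^-$ cancels against the preceding completed epoch, or is at most $2n_0$ after a warm-up. Each warm-up itself costs at most $2n_0=O(\iota)$. ∎

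### C.3 Relating the plan to the reference model

Let $\delta_0=\max\{G,2\Gamma\}/n$, so that $\delta_0\ge\gamma\ge1/T$.

**Lemma 8.** *Let $x$ be regular and $s\le N$.*

*(i) If $x$ is not clear, then $|g_a(x)|\le3\rho+2\delta_0$ for all $a\in S$.*

*(ii) If $\delta\ge5\delta_0$, $g_a(x)<-\delta$ and $x\notin U_{s,a}$, then $y_s(x)>\delta/5$.*

*Proof.* By (4) and the definition of the drift, $|\hat\mu(c)-\mu_c|\le0.01\,r_s(c)+\delta_0$ for every arm $c$.

By (5), every arm has $\mu_c\ge\hat\mu(b)-\rho-\delta_0$, and every candidate has $\mu_a\le\hat\mu(b)+1.02\rho+\delta_0$. Thus all candidates are within $3\rho+2\delta_0$ of optimal. If there are at least two of them, this proves (i).

For (ii), if $a\notin S$, then $g_a\ge\mu_a-\mu_b\ge0.97\,\hat g(a)-2\delta_0>-\delta$, a contradiction. So $a\in S$. Since $x\notin U_{s,a}$, the context is not clear. Part (i) gives $\rho>(\delta-2\delta_0)/3\ge\delta/5\ge\gamma$. Hence $x$ is open and $y_s(x)=\rho$. ∎

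We will also use that, for disjoint $F$ and $B$,
$$\ln\frac{1+T\mathcal D(F\cup B)}{1+T\mathcal D(F)}\ge\frac{\mathcal D(B)}{1/T+\mathcal D(F)+\mathcal D(B)}\ge\frac{\mathcal D(B)}2.\tag{8}$$

### C.4 Proof of Lemma 3

Call an open pair $(x,s)$ *new* if $\rho=w_s(x,b)$. Otherwise $\rho=W^-(x,b)/16$, and we call the pair *inherited*. Split $Y=Y_{\rm new}+Y_{\rm inh}$ accordingly.

*Step 1: inherited pairs.* There are none in the first epoch of a phase. Consider a completed epoch and its successor, whose quantities we mark with primes.

Suppose that $x$ satisfies (3) at $m=n$, so that $|\hat\mu'-\hat\mu|\le0.03\,r$ at $x$. Let $(x,s')$ be inherited in the successor, with leader $b'$, radius $\rho'$ and candidate set $S'$. We claim that
$$\rho'\le y_s(x)/8\quad\text{for every }s\le N.\tag{9}$$

Fix $s$, and put $R=r_s(b')\ge w_{N+1}(b')=16\rho'$. Since $b'$ is the leader in the successor, $\hat\mu'(b')\le\hat\mu'(b)+\rho'$. With (5), this gives
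$$R-\rho\le\hat g(b')\le R/16+0.03(R+\rho).$$
Thus $R\le2\rho$, and so $\rho\ge8\rho'>8\gamma'>\gamma$.

Next, $S'$ contains an arm $a\ne b$, and this arm satisfies $\hat\mu'(a)-\hat\mu'(b)\le2\rho'\le\rho/4$. If $a\notin S$, then (5) would give $\hat\mu'(a)-\hat\mu'(b)\ge0.91\,\hat g(a)>\rho/4$. So $a\in S$, and $x$ is open at step $s$. This proves (9).

Average (9) over $s$ and sum over the $2N$ steps $s'$. By Lemma 1(c), the excluded contexts contribute $O(\iota)$. Therefore
$$Y'_{\rm inh}\le Y/4+O(\iota).\tag{10}$$

*Step 2: new pairs, worst case.* A new pair has $x\in U_{s,b}$. Also, $\sum_s\operatorname{tr}(\bar V_{s,a}^{-1}\Sigma_{s,a})\le\ln\det\bar V_{N,a}\le d\ln(1+N)$. By the Cauchy–Schwarz inequality and Lemma 1(a),
$$Y_{\rm new}\le\beta\Big(3N\sum_{a,s}\operatorname{tr}(\bar V_{s,a}^{-1}\Sigma_{s,a})\Big)^{1/2}=\widetilde O(\sqrt{dKT}).\tag{11}$$

*Step 3: new pairs, in terms of $H$.* Irregular contexts, the step $s=1$, and radii below $1/T$ contribute $O(1)$ in total. Group the remaining new pairs by radius $\rho\in(\varepsilon,2\varepsilon]$ and step $s\in(m,2m]$, where $\varepsilon\le2^{14}$ and $m<N$ are powers of two. There are at most $\iota^2$ groups.

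Fix a group. Let $E_{s,a}$ be the set of its contexts at step $s$ with leader $a$, and let $P=\sum_{a,s}\mathcal D(E_{s,a})\le N$. For $s>N$, take $E_{s,a}$ and $U_{s,a}$ to be empty. The group contributes at most $2\varepsilon P$. Put
$$\delta=\max\{5\delta_0,\,40\iota^2\varepsilon\},\qquad F_a=\{g_a<-\delta\},\qquad B_a=\{|g_a|\le\delta\}.$$

Lemma 8(i) gives $E_{s,a}\subseteq U_{s,a}\cap B_a$. Let $\kappa\le1$ be the largest power of two not exceeding $\varepsilon^2/(3\beta^2)$. By Lemma 1(a), $\|x\|^2_{\bar V_{s,a}^{-1}}\ge\kappa$ on $E_{s,a}$.

If $m\kappa\ge1$, then $\Phi_{m\kappa}$ is a summand of $\Phi$, and we apply Lemma 7 to each arm. If $m\kappa<1$, we instead use $\sum_s\mathcal D(E_{s,a})\le\mathcal D(B_a)/\kappa$ and (8). All summands of $\Phi$ are monotone, so in both cases (1) gives
$$P\le\frac{2H\delta}\kappa+\sum_{s\le N}\sum_a\mathcal D(F_a\setminus U_{s,a}).$$

The sets $F_a$ are disjoint. By Lemma 8(ii), Markov's inequality and Lemma 1(b), the double sum is at most $5Y/\delta+1/T$. Since $\kappa\ge\varepsilon^2/(6\beta^2)$,
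$$2\varepsilon P\le2\varepsilon\min\Big\{N,\frac{12\beta^2H\delta}{\varepsilon^2}\Big\}+\frac Y{4\iota^2}+O(1).$$

If $\delta=40\iota^2\varepsilon$, the first term on the right is $\widetilde O(H)$. If $\delta=5\delta_0$, bounding the minimum by the geometric mean gives $\widetilde O(\sqrt{HN\delta_0})=\widetilde O(\sqrt{H(G+\Gamma)})$. Summing over the groups,
$$Y_{\rm new}\le Y/4+\widetilde O\big(1+H+\sqrt{H(G+\Gamma)}\big).\tag{12}$$

*Step 4: recursion.* Let $J$ be the smaller of the two $\widetilde O$ terms in (11) and (12). It is the same for all epochs of a phase. By (10), consecutive epochs satisfy $Y'\le Y/3+O(J+\iota)$. The first epoch has $Y=O(J)$. Induction finishes the proof. ∎

### C.5 Proof of Lemma 4

Let $k=2^{i-1}$, and let $c$ be the $k$-th largest of the counts $\hat q_a$. A round goes to $\mathcal B_i$ only if one of its candidates has rank in $(k,2k]$. For $i=1$, this holds because a tied context has at least two candidates.

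By Lemma 1(a), $Np_i\le k(2c+2\iota)$. If $c\le4\iota$, then $2^inp_i=O(K^2\iota)$, and we are done.

Otherwise $Np_i\le2.5\,kc$, and each of the first $k$ arms has $Nq_a\ge(c-\iota)/2\ge3c/8$. Put $\delta=5\delta_0$, $F_a=\{g_a<-\delta\}$ and $B_a=\{|g_a|\le\delta\}$. By Lemma 8(i), a regular tied context with candidate $a$ lies in $B_a$. Each of the first $k$ arms therefore has
$$\mathcal D(B_a)\ge q_a-T^{-2}\ge\frac{3c}{16N}\ge\max\Big\{\frac1T,\frac{p_i}{14k}\Big\}.$$

The sets $F_a$ are disjoint, so at least $k/2$ of these arms have $\mathcal D(F_a)\le2/k$. For each such arm, (8) gives
$$\Phi(F_a\cup B_a)-\Phi(F_a)\ge\frac{d\,\mathcal D(B_a)}{2\mathcal D(B_a)+2/k}\ge\frac{d\,p_i}{56}.$$
Summing and using (1), we get $H\delta\ge dkp_i/112$. Since $n\delta=O(G+\Gamma)$, the claim follows. ∎

## D BASE ALGORITHMS

We prove Proposition 2. It suffices to treat $k$ arms and a known horizon $n$. A bound for horizon $n$ also holds at earlier times, because the adversary may continue with zero loss vectors. Doubling then removes the knowledge of $n$.

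**Without a simulator.** Van Erven et al. (2025) consider i.i.d. sets of at most $k$ feature vectors in the unit ball of $\mathbb R^p$, with losses in $[0,1]$ whose means are linear and oblivious. They give a polynomial-time algorithm with expected regret $\widetilde O(\sqrt{p^3n\ln k})$ against every policy. Apply it to the features $(x\otimes e_a,1)/\sqrt2$ and the losses $(1+\ell)/2$. Then $p=dk+1$, which gives $\Lambda=\widetilde O(d^{3/2}K)$.

**With a simulator.** For completeness, we derive the rate of Dai et al. (2023) in our noise model. We use the ghost-sample analysis of Neu and Olkhovskaya (2020).

Let $\eta=(dkn)^{-1/2}$, and play $p_t(a\mid x)\propto\exp(-\eta\sum_{s<t}z_s(x,a))$, with $z_s$ defined below. In round $t$, let $\Sigma_a=\mathbb E_x[p_t(a\mid x)xx^\top]$. Polynomially many fresh samples give estimates $\hat\Sigma_a\succeq0$ with $\|\hat\Sigma_a-\Sigma_a\|\le\eta^2$ for all $a$, except with probability $\eta^2$. Put
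$$L_a=\hat\Sigma_a+\eta^2I,\qquad v=x^\top L_a^{-1}x,\qquad c=2\eta(1+v),$$
$$u=x^\top L_a^{-1}X_t\,\ell_t(X_t,A_t)\,\mathbf 1\{A_t=a\}.$$
Let $\bar u$ be $u$ clipped to $[-1/\eta,1/\eta]$. Set $z_t(x,a)=\bar u-c$ if $c\le1$, and $z_t(x,a)=-1$ otherwise.

When the estimates are accurate, $\Sigma_a\preceq L_a$ and $\|L_a-\Sigma_a\|\le2\eta^2$. Conditionally on the past and on the estimates,
$$\mathbb Eu^2\le v,\qquad|\mathbb Eu-\langle x,\theta_{t,a}\rangle|\le2\eta\sqrt v,\qquad\mathbb E|u-\bar u|\le\eta v .$$
In both cases of the definition, it follows that
$$\langle x,\theta_{t,a}\rangle-2c\le\mathbb Ez_t(x,a)\le\langle x,\theta_{t,a}\rangle,\qquad\mathbb Ez_t(x,a)^2\le2v+2 .$$

Since $|\eta z_t|\le2$, exponential weights satisfies, for every $x$ and $a^*$,
$$\sum_t\Big(\sum_ap_t(a\mid x)z_t(x,a)-z_t(x,a^*)\Big)\le\frac{\ln k}\eta+2\eta\sum_{t,a}p_t(a\mid x)z_t(x,a)^2 .$$

Take $a^*=\pi^*(x)$, integrate over $x$, and take expectations. We have $\mathbb E_x\sum_ap_t(a\mid x)\,v=\sum_a\operatorname{tr}(L_a^{-1}\Sigma_a)\le dk$. Inaccurate estimates add $O(\eta)$ per round. The regret is therefore
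$$O\big(\eta^{-1}\ln k+\eta\,dkn\big)=O\big(\sqrt{dkn}\,\ln(2k)\big).\qquad∎$$
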